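# Optimal amplitude robustness of lossless STIRAP shortcuts with monotone, real and phase-modulated pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the worst-case error of population transfer in a lossless resonant $\Lambda$ system can decrease with the rms pulse area $A$, when both Rabi frequencies carry the same unknown factor in $[1-\delta,1+\delta]$, with $0<\delta<1$. For real pulses with a monotone mixing angle, the class used in optimal STIRAP shortcuts, the least error lies between $q^{(A+1.005)/\pi}$ and $8q^{2\lfloor A/2\pi\rfloor}$, where $q=\tan(\pi\delta/4)$. For arbitrary real pulses it is $e^{-EA/2+o(A)}$, where $E(\delta)$ is given by elliptic integrals, and this decay is strictly faster. With unrestricted phase modulation it is $e^{-EA+o(A)}$. Phases therefore halve the required area asymptotically, provided that only the target population matters. This follows from a complete description of the population profiles that phase-modulated pulses can approach. The same description gives a six-segment sequence of area $2.807\pi$ whose error is quartic in the amplitude deviation, compared with the numerical optimum $3.460\pi$ reported for real pulses. Finally, if the amplitude is only known to be at least its nominal value, monotonicity costs nothing among real pulses: the best guaranteed efficiency is exactly $\tanh^4(A/4)$, and a monotone mixing angle attains it.

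## I. Introduction

Stimulated Raman adiabatic passage (STIRAP) moves population between two states $|1\rangle$ and $|3\rangle$ which are coupled to a common state $|2\rangle$ by a pump and a Stokes field [1]. The ratio of the fields defines a mixing angle $\theta$. In the counterintuitive order this angle rises from $0$ to $\pi/2$, carrying the dark state from $|1\rangle$ to $|3\rangle$. The method is valued because it needs no accurate calibration of the field strength.

For a known field strength and no dissipation, the smallest rms area giving complete transfer is $\sqrt3\pi$, and modulating the phases does not lower it [2,3]. For an uncertain strength there are many constructions, including optimized adiabatic shapes [4], trains of coincident pulses [5], composite STIRAP [6] and other composite sequences [7,8]. The closest optimality study is that of Laforgue, Dridi and Guérin [9]. They solved numerically the Euler–Lagrange equations for real pulses whose error is quartic in the amplitude deviation, and found the minimum area $3.4603\pi$. To our knowledge, the best possible dependence of the error on the area over a finite range of amplitudes has not been determined.

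Stefanatos and Paspalakis [10] optimized dissipative STIRAP under the constraint $\dot\theta\ge0$, with impulses in $\dot\theta$ allowed. Evangelakos, Paspalakis and Stefanatos [11] obtained analytical controls in this class through the spin to spring mapping [12,13]. One reason they give for the constraint is the robustness associated with the counterintuitive order, although robustness does not enter their cost. This raises a question: how robust can a pulse with $\dot\theta\ge0$ be, and is the most robust pulse of this kind?

In the present study we answer this question for a common amplitude error in the lossless system. We find the optimal exponential decay rate of the worst-case error for monotone, for real and for phase-modulated pulses. On every finite window of amplitudes the first rate is strictly below the second, and the third is exactly twice the second. On a half-line of amplitudes, by contrast, a monotone pulse is exactly optimal among real pulses.

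Several of our tools are borrowed. Recovering a two-level sequence from polynomials is the Shinnar–Le Roux method [14], which also underlies quantum signal processing [15,16]; we extend it to the three-level system. Chebyshev profiles go back to Dolph and Klopfenstein [17], and have been used for adiabatic gates and quantum search [18,19]. Nonnegative spring controls are the input shapers of mechanical engineering [20]. Our lower bound for monotone pulses starts from the potential-theoretic view of Obrechkoff's inequality for polynomials with positive coefficients [21]. The spin response does not have positive coefficients, and the main step is to bound the resulting defect.

The problem is formulated in Sec. II. In Sec. III we relate pulses to their population profiles, and in Sec. IV we derive the optimal errors. Section V contains examples and Sec. VI concludes. An auxiliary function is constructed in the Appendix.

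## II. The robust spin control problem

The probability amplitudes obey

$$
i\dot c=\frac12\begin{pmatrix}0&\lambda\Omega_p&0\\ \lambda\Omega_p^*&-i\Gamma&\lambda\Omega_s^*\\0&\lambda\Omega_s&0\end{pmatrix}c,\qquad c(0)=(1,0,0)^T, \tag{1}
$$

where the constant $\lambda$ is unknown. We take $\Gamma=0$ unless stated otherwise. We write $c_3(\lambda)$ for the final target amplitude, $P_3(\lambda)=|c_3(\lambda)|^2$ for the population profile, and

$$
A=\int_0^T\sqrt{|\Omega_p|^2+|\Omega_s|^2}\,dt
$$

for the nominal rms area. Using the accumulated area as time, we may assume that $|\Omega_p|^2+|\Omega_s|^2=1$ for $0\le t\le A$, which is the normalization of Ref. [11]. The Hamiltonian is then

$$
\mathcal H=\frac\lambda2\big(|B\rangle\langle2|+|2\rangle\langle B|\big),\qquad |B\rangle=\Omega_p|1\rangle+\Omega_s|3\rangle . \tag{2}
$$

We compare three classes of controls.

- *Phase-modulated* pulses have any measurable unit vector $|B(t)\rangle$.
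- *Real* pulses have $\Omega_p=\sin\theta$ and $\Omega_s=\cos\theta$, with any measurable $\theta(t)$.
- *Monotone* pulses are real pulses with $\theta$ nondecreasing from $0$ to $\pi/2$. Jumps are allowed, also at the two ends, as in Refs. [10,11].

For $0<\delta<1$ let $I=[\alpha,\beta]=[1-\delta,1+\delta]$. We define

$$
\epsilon(A)=\inf\ \max_{\lambda\in I}\,[1-P_3(\lambda)], \tag{3}
$$

where the infimum is over the pulses of one class with area at most $A$. The subscripts $c$, $r$ and $m$ denote the three classes, in the order above.

It is useful to let $\lambda=\xi+i\eta$ be complex. Let $\mathcal B_\sigma$ be the set of entire functions with $|f(\lambda)|\le e^{\sigma|\eta|}$. Equation (1) gives $\|c\|\le e^{A|\eta|/2}$, and conjugation by $J=\mathrm{diag}(1,-1,1)$ reverses the sign of $\lambda$. Hence

$$
c_3\in\mathcal B_{A/2},\qquad c_3(-\lambda)=c_3(\lambda),\qquad c_3(0)=0. \tag{4}
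$$

For real pulses, $c_3$ is also real on the real axis. These properties hold for every $\Gamma\ge0$.

We use three classical facts [22,23]. First, an entire function of exponential type at most $\sigma$ which is bounded by $1$ on the real axis belongs to $\mathcal B_\sigma$. Second, if $f\in\mathcal B_\sigma$ is real on the real axis, then $|f(i\eta)|\le\cosh\sigma\eta$; this is the Duffin–Schaeffer inequality. Third, for $f\in\mathcal B_\sigma$ and $\tau>0$, the Lewitan periodization

$$
f_\tau(\lambda)=\sum_{k\in\mathbb Z}f(\lambda_k)\,\mathrm{sinc}^2\frac{\tau\lambda_k}4,\qquad \lambda_k=\lambda+\frac{4\pi k}\tau, \tag{5}
$$

with $\mathrm{sinc}\,x=(\sin x)/x$, is a Laurent polynomial in

$$
w=e^{i\lambda\tau/2}
$$

of degree $N$, where $N\tau\le2\sigma+\tau$. For real $\lambda$ the weights in Eq. (5) are nonnegative and sum to one. Thus $|f_\tau|\le1$ on the real axis, $f_\tau(0)=f(0)$, and $f_\tau\to f$ uniformly on bounded intervals as $\tau\to0$. Evenness and reality are preserved.

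## III. Mapping between pulses and population profiles

### A. Real pulses

The dark, intermediate and bright coordinates of Ref. [11] are $z=c_1\cos\theta-c_3\sin\theta$, $y=-ic_2$ and $x=c_1\sin\theta+c_3\cos\theta$. They satisfy

$$
\dot z=-\dot\theta x,\qquad \dot y=-\tfrac\lambda2x,\qquad \dot x=\dot\theta z+\tfrac\lambda2y .
$$

For real $\lambda$ the solution is $z=|a|^2-|b|^2$, $x-iy=2a^*b$, where

$$
\dot a=-\tfrac12\dot\theta\,b,\qquad \dot b=\tfrac12\dot\theta\,a+\tfrac{i}2\lambda b,\qquad (a,b)|_{t=0}=(1,0). \tag{6}
$$

Setting $a=1$ in the second equation gives the spring of Ref. [11] without damping. We keep the exact system. From now on $a$, $b$ and $z$ denote final values, taken at $\theta=\pi/2$, so that

$$
z=-c_3=1-2|b|^2,\qquad P_3=z^2 . \tag{7}
$$

Suppose that $\theta$ is a step function, with jumps $2\gamma_0,\dots,2\gamma_n$ separated by intervals $\tau_1,\dots,\tau_n$. Then

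$$
\binom ab=R(\gamma_n)D(\tau_n)\cdots R(\gamma_1)D(\tau_1)R(\gamma_0)\binom10, \tag{8}
$$

where $R(\gamma)$ is the rotation by $\gamma$ and $D(\tau)=\mathrm{diag}(1,e^{i\lambda\tau/2})$. When all intervals equal $\tau$, both $a$ and $b$ are polynomials in $w$.

**Lemma 1.** *Let $b(w)$ be a real polynomial of degree at most $n$, with $|b|<1$ on the unit circle and $b(1)=1/\sqrt2$. Then $b$ is produced by a real pulse made of $n$ segments of length $\tau$. If the coefficients of $b$ are nonnegative, this pulse can be taken monotone.*

*Proof.* The first part is the method of Ref. [14]. The Fejér–Riesz theorem gives a real polynomial $a$ of degree at most $n$, with no zeros in the closed unit disk, such that $a(0)>0$ and

$$
a(w)a(1/w)+b(w)b(1/w)=1. \tag{9}
$$

Let $a_k,b_k$ be the coefficients. For $n\ge1$, put $\gamma=\arctan(b_0/a_0)$ and

$$
a'=a\cos\gamma+b\sin\gamma,\qquad w\,b'=b\cos\gamma-a\sin\gamma . \tag{10}
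$$

Equation (9) gives $a_0a_n+b_0b_n=0$, so $a'$ and $b'$ are polynomials of degree at most $n-1$. They satisfy Eq. (9), and $a'(0)>0$. Iteration yields Eq. (8), and evaluation at $w=1$ gives $\sum\gamma_j=\pi/4$ modulo $2\pi$.

For the second part, suppose that $b_k\ge0$, that $b(1)=\sin\phi$ with $0\le\phi\le\pi/4$, and that $a$ has no zeros in the closed disk. It suffices to show that $\gamma\ge0$ and that $(a',b')$ has the same three properties, with $\phi-\gamma$ in place of $\phi$.

On the circle, $-\ln|a|^2=\sum_{j\ge1}|b|^{2j}/j$ has nonnegative Fourier coefficients. Hence $-\ln a$ and $1/a$ have nonnegative Taylor coefficients. The identity

$$
a(w)=\frac1{a(1/w)}-\frac{b(w)b(1/w)}{a(1/w)}
$$

then shows that $a_k\le0$ for $k\ge1$. This sign pattern is familiar from the Wiener–Hopf factorization of a random walk [24]. Since $\gamma\ge0$, Eq. (10) gives $b'_k\ge0$.

Next, $|b/a|\le\tan\phi\le1$ on the circle and therefore in the disk. It follows that $\gamma\le\phi$ and $b'(1)=\sin(\phi-\gamma)$. Finally, $a'=a\cos\gamma\,[1+(b/a)\tan\gamma]$ has no zeros in the closed disk. This is clear if $\tan\gamma<1$, and if $\tan\gamma=1$ the maximum principle gives $b/a\equiv1$. ∎

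### B. Monotone pulses

We call a function of $\lambda$ a *positive series* if it equals $\sum_{s\ge0}p_se^{i\lambda s}$ for $\eta\ge0$, with countably many summable coefficients $p_s\ge0$. The response of a spring to nonnegative impulses is a positive series. The spin response $b$ generally is not, because its terms of third order in the jumps are negative. The following substitute holds.

**Lemma 2.** *For a monotone step function $\theta$, the functions $r=b/a$ and $\Lambda=-\ln a$ are positive series. At $\lambda=0$ they equal $1$ and $\frac12\ln2$, respectively.*

*Proof.* Both functions vanish initially. A free interval multiplies $r$ by $e^{i\lambda\tau_j/2}$ and leaves $\Lambda$ unchanged. A jump $2\gamma\ge0$ acts as

$$
r\to\frac{r+\tan\gamma}{1-r\tan\gamma},\qquad \Lambda\to\Lambda-\ln\cos\gamma-\ln(1-r\tan\gamma).
$$

If the jump starts at the angle $\theta$, the coefficients of $r$ sum to $\tan(\theta/2)$. Since $\theta/2+\gamma\le\pi/4$, we have $\tan(\theta/2)\tan\gamma<1$. The expansions in powers of $r\tan\gamma$ therefore converge absolutely, and all their coefficients are nonnegative. The final values at $\lambda=0$ follow from $a=b=1/\sqrt2$. ∎

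In particular $|b|\le|a|$ for real $\lambda$, so $z\ge0$.

### C. Phase-modulated pulses

With free phases, the conditions (4) turn out to be the only restrictions on the profile.

**Theorem 1.** *Let $\Gamma=0$.*

*(a) Let $h$ be a complex polynomial of degree at most $N$ in $\cos(\lambda\tau/2)$, which vanishes at $\lambda=0$ and satisfies $|h|\le1$ for real $\lambda$. Then some phase-modulated pulse made of $2N$ constant segments of length $\tau/2$ has $P_3=|h|^2$.*

*(b) A function on the real axis is a locally uniform limit of profiles of phase-modulated pulses of area at most $A$ if and only if it equals $|h|^2$ for an even $h\in\mathcal B_{A/2}$ with $h(0)=0$.*

*Proof.* (a) The function $1-|h|^2$ is an even nonnegative trigonometric polynomial of degree at most $2N$. It therefore equals $|p(w)|^2$, where $p$ is a real Laurent polynomial with exponents in $[-N,N]$. Define

$$
v=\Big(\frac{p(w)+p(1/w)}2,\ \frac{p(w)-p(1/w)}2,\ h\Big)^T=\sum_{k=-N}^Nv_kw^k .
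$$

For real $\lambda$ this vector satisfies

$$
\|v(\lambda)\|=1,\qquad v(-\lambda)=Jv(\lambda). \tag{11}
$$

We undo two segments at a time and lower the degree by one.

Undoing a segment with bright state $|B\rangle$ multiplies the components along $|\pm\rangle=(|B\rangle\pm|2\rangle)/\sqrt2$ by $w^{\pm1/2}$. It leaves the dark component unchanged and preserves Eq. (11).

The coefficient of $w^{2N}$ in $\|v\|^2$ is $\langle v_{-N},v_N\rangle=\langle Jv_N,v_N\rangle$, and it must vanish. Write $v_N=|g\rangle+e|2\rangle$, with $|g\rangle$ in the span of $|1\rangle$ and $|3\rangle$. The condition says that $\|g\|=|e|$. Choose $|B\rangle=-|g\rangle/e$, or any $|B\rangle$ if $v_N=0$. Then $v_N$ is a multiple of $|-\rangle$ and $v_{-N}$ is a multiple of $|+\rangle$.

After this segment is undone, the dark component has integer exponents of modulus at most $N-1$. The remaining part $v'$, in the span of $|B\rangle$ and $|2\rangle$, has half-integer exponents of modulus at most $N-\frac12$.

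The dark component does not contribute to the coefficient of $w^{2N-1}$ in the squared norm. Hence the top coefficient of $v'$ again has components of equal modulus along $|B\rangle$ and $|2\rangle$. The same rule now selects a bright state $e^{i\phi}|B\rangle$, where $\phi$ is arbitrary if that coefficient is zero. This state has the same dark partner as $|B\rangle$. Undoing the second segment thus leaves only integer exponents of modulus at most $N-1$.

After $2N$ segments the vector is constant. All propagators are the identity at $\lambda=0$, so the constant is $v(0)=\pm|1\rangle$. Running the segments forward proves (a).

(b) Necessity follows from Eq. (4) and Montel's theorem. For sufficiency, apply (a) to the periodization $h_\tau$, which needs an area of at most $A+\tau$. Multiply the fields by $A/(A+\tau)$ and let $\tau\to0$. ∎

## IV. Solutions to the robust control problem

### A. Chebyshev trains of coincident pulses

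Let $T_n$ be the Chebyshev polynomial and let $\chi\ge1$. Differentiation and multiplication by $x$ preserve nonnegativity of Chebyshev coefficients. Hence

$$
T_n(\chi x)=\sum_j\frac{(\chi-1)^j}{j!}\,x^j\,T_n^{(j)}(x)
$$

is a nonnegative combination of $T_n(x),T_{n-2}(x),\dots$. It follows that

$$
b=\frac{w^{n/2}}{\sqrt2}\,\frac{T_n\big(\chi\cos(\lambda\tau/4)\big)}{T_n(\chi)}
$$

is a polynomial in $w$ with nonnegative coefficients. By Lemma 1, there is a monotone pulse of area $n\tau$ with

$$
1-z(\lambda)=\frac{T_n^2\big(\chi\cos(\lambda\tau/4)\big)}{T_n^2(\chi)} . \tag{12}
$$

Take $\tau=2\pi$ and $\chi=1/\sin(\pi\delta/2)$, and put $q=\tan(\pi\delta/4)$. The numerator is then at most one on $I$, while $T_n(\chi)=(q^n+q^{-n})/2$. Consequently

$$
1-P_3\le2(1-z)\le8q^{2n}\quad\text{on } I. \tag{13}
$$

### B. The limit for monotone pulses

No monotone pulse improves on the exponent in Eq. (13).

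**Theorem 2.** *For $\Gamma=0$, every $A>0$ and every $0<\delta<1$,*

$$
q^{(A+1.005)/\pi}\ \le\ \epsilon_m(A)\ \le\ 8\,q^{2\lfloor A/2\pi\rfloor}. \tag{14}
$$

*Proof.* The upper bound is Eq. (13). Every monotone $\theta$ is a uniform limit of monotone step functions, and the profiles converge uniformly on $I$. It is therefore enough to prove the lower bound for a sequence (8) of area $A$.

Put $f=\sqrt2\,e^{-i\lambda A/4}b$. Then $f(0)=1$, and on the real axis $|f|^2=1-z\le1-P_3$, because $0\le z\le1$. Transposing Eq. (8) and exchanging the two components shows that $f(-\lambda)$ is the function $f$ of the reversed sequence, which is also monotone. All factors in Eq. (8) are contractions for $\eta\ge0$. Together these two facts give $|f|\le\sqrt2\,e^{A|\eta|/4}$ in the whole plane.

*Comparison of vertical lines.* Write $\Lambda=\sum\Lambda_se^{i\lambda s}$. Since $b=re^{-\Lambda}$, Lemma 2 gives for $\eta\ge0$

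$$
\ln|f(\pm2+i\eta)|\le\ln|f(i\eta)|+\ell(\eta),\qquad \ell(\eta)=\sum_s\Lambda_se^{-s|\eta|}(1-\cos2s). \tag{15}
$$

The same holds for $\eta\le0$, with the coefficients $\Lambda_s$ of the reversed sequence. The two definitions agree at $\eta=0$, where both equal $\ln(\sqrt2\,|a(2)|)$. Thus $\ell$ is nonnegative, bounded and continuous. As $\sum\Lambda_s=\frac12\ln2$, we have $\int|\eta|\,\ell\,d\eta\le2\ln2$ and

$$
L=\int_{-\infty}^\infty\ell\,d\eta\le\ln2\ \sup_{s>0}\frac{1-\cos2s}s=(1.4492\ldots)\ln2<1.005 . \tag{16}
$$

*Removal of the defect $\ell$.* In the strip $|\xi|<2$ consider the harmonic function

$$
K(\lambda)=-\frac14\,\mathrm{Re}\Big(\lambda\cot\frac{\pi\lambda}2\Big)=-\frac14\,\frac{\xi\sin\pi\xi+\eta\sinh\pi\eta}{\cosh\pi\eta-\cos\pi\xi}.
$$

The last fraction is a mean of $\xi\cot(\pi\xi/2)\le2/\pi$ and $\eta\coth(\pi\eta/2)\ge2/\pi$, with weights $1-\cos\pi\xi$ and $\cosh\pi\eta-1$. Hence

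$$
K(\xi+i\eta)\ge K(i\eta)\ge-\tfrac14\big(|\eta|+2/\pi\big).
$$

Moreover, $K(\pm2+i\eta)=K(i\eta)$ for $\eta\ne0$. The singular parts of $K$ at $\pm2$ are the Poisson kernels $\pi^{-1}\mathrm{Re}\,(2\mp\lambda)^{-1}$, and the remainder is continuous and $O(1+|\eta|)$ on the closed strip.

It follows that $H(\lambda)=\int K(\lambda-i\eta')\,\ell(\eta')\,d\eta'$ is harmonic in the strip and extends continuously to its closure, with

$$
H(\pm2+i\eta)=H(i\eta)+\ell(\eta),\qquad H(\xi+i\eta)\ge H(i\eta)\ge-\tfrac L4|\eta|-C \tag{17}
$$

for some constant $C$.

*The maximum principle.* Let

$$
G(\lambda)=\frac2\pi\ln\Big|\zeta+\sqrt{\zeta^2-1}\Big|\ge0,\qquad \zeta=\frac{\cos(\pi\lambda/2)}{\sin(\pi\delta/2)}. \tag{18}
$$

This function is continuous, subharmonic and of period $2$. It vanishes on $I+2\mathbb Z$ and is harmonic elsewhere. Also $G=|\eta|+O(1)$ and $G(0)=(2/\pi)\ln(1/q)$.

With $\sigma=(A+1.005)/4$, put $W=\ln|f|-H-\sigma G$. By Eqs. (16) and (17), $W\to-\infty$ as $|\eta|\to\infty$, so $W$ attains a maximum on the closed strip. By Eqs. (15) and (17), $W(\pm2+i\eta)\le W(i\eta)$, so the maximum is attained in the open strip.

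The open strip with $\pm I$ removed is connected, and $W$ is subharmonic and nonconstant there. The maximum therefore lies on $\pm I$, where $G=0$ and $H\ge H(0)$. Comparing with $W(0)=-H(0)-\sigma G(0)$, and recalling that $|f|$ is even on the real axis, we obtain

$$
\max_I|f|^2\ge e^{-2\sigma G(0)}=q^{(A+1.005)/\pi}. \qquad∎
$$

### C. The limits for real and phase-modulated pulses

For $\mu>\beta$ define

$$
\rho(\xi)=|\xi|\,\bigg|\frac{\xi^2-\mu^2}{(\xi^2-\alpha^2)(\xi^2-\beta^2)}\bigg|^{1/2},
$$

and choose $\mu$ and $E$ so that

$$
E=\int_0^\alpha\rho\,d\xi=\int_\beta^\mu\rho\,d\xi . \tag{19}
$$

A solution exists by continuity. As $\mu\downarrow\beta$, only the second integral tends to zero. As $\mu\to\infty$, the two integrals grow like $\mu$ and $\mu\ln\mu$, respectively.

**Theorem 3.** *For $\Gamma=0$ and fixed $0<\delta<1$,*

$$
\lim_{A\to\infty}\frac{-\ln\epsilon_c(A)}A=E,\qquad \lim_{A\to\infty}\frac{-\ln\epsilon_r(A)}A=\frac E2\ >\ \frac1\pi\ln\frac1q . \tag{20}
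$$

*For every $A$ one has $\epsilon_c\ge e^{-EA}$ and $\epsilon_r\ge C_\delta e^{-EA/2}$, with $C_\delta>0$. These two lower bounds also hold for $\Gamma>0$.*

The proof applies to any solution of Eq. (19). It thus shows that $E$ is unique, and so is $\mu$, because the first integral increases strictly with $\mu$.

*Proof.* For $\eta\ge0$ set

$$
V(\lambda)=\mathrm{Im}\int_0^\lambda\frac{t\sqrt{t^2-\mu^2}}{\sqrt{t^2-\alpha^2}\sqrt{t^2-\beta^2}}\,dt, \tag{21}
$$

where each root behaves like $t$ at infinity. Extend $V$ by $V(\lambda^*)=V(\lambda)$, and let $S=\pm I\cup\pm[\mu,\infty)$.

On $(0,\alpha)$, $(\alpha,\beta)$, $(\beta,\mu)$ and $(\mu,\infty)$ the integrand equals $-i\rho$, $\rho$, $i\rho$ and $\rho$, respectively. At infinity it is $1+O(t^{-2})$. Hence $V$ is even, continuous, harmonic off $S$, and equal to $|\eta|+O(1)$. By Eq. (19),

$$
V(0)=0,\qquad V=-E\ \text{ on }\pm I,\qquad V=0\ \text{ on }\pm[\mu,\infty),
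$$

and $V\le0$ on the real axis.

*Lower bounds.* Let $\omega\in(0,1)$ be the harmonic measure of $\pm I$ at the origin in $\mathbb C\setminus S$. Suppose that $g$ is entire, with $g(0)=1$ and $|g|\le2e^{\sigma|\eta|}$. Suppose also that $|g|\le\epsilon$ on $\pm I$ and $|g|\le g_0$ on the real axis. Then $\ln|g|-\sigma V$ is subharmonic and bounded above off $S$, and the two-constants theorem gives

$$
0\le\omega(\ln\epsilon+\sigma E)+(1-\omega)\ln g_0 . \tag{22}
$$

For a phase-modulated pulse take $g(\lambda)=1-c_3(\lambda)\,c_3(\lambda^*)^*$. By Eq. (4) we may use $\sigma=A$ and $g_0=1$, so $\epsilon_c\ge e^{-EA}$.

For a real pulse, either the error equals one somewhere on $I$, or $c_3$ has a constant sign there. In the second case one of the functions $g=1\pm c_3$ satisfies $0\le g\le1-P_3$ on $\pm I$. Now $\sigma=A/2$ and $g_0=2$, so $\epsilon_r\ge2^{1-1/\omega}e^{-EA/2}$. Neither argument used $\Gamma=0$.

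*The strict inequality.* With $G$ from Eq. (18), the function $G-G(0)-V$ is bounded and subharmonic off $S$, and it vanishes at the origin. On $\pm I$ it equals $E-G(0)$. On the two rays it is nonpositive, and it is negative on subintervals. Averaging over harmonic measure gives $E>G(0)$, which is the inequality in Eq. (20).

*Upper bounds.* For all large $\sigma$, the Appendix constructs a number $\kappa>0$ and a real even function $F\in\mathcal B_{\sigma_1}$, where $\sigma_1=\sigma+\lceil\sqrt\sigma\rceil$ and $F(0)=1$. The function $Q=F^2(1+\kappa\lambda^2)$ satisfies

$$
Q\le1\ \text{ on the real and imaginary axes},\qquad Q\le e^{-2\sigma E}\ \text{ on } I. \tag{23}
$$

For real pulses, let $N$ be the degree of the periodization $F_\tau$, and apply Lemma 1 to $b=w^NF_\tau/\sqrt2$. The area is $2N\tau\le4\sigma_1+2\tau$, and $1-P_3\le4|b|^2=2F_\tau^2$. Letting $\tau\to0$ gives

$$
\epsilon_r(4\sigma_1+1)\le2e^{-2\sigma E}.
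$$

For phase-modulated pulses, regard $1-Q$ as an entire function of $\lambda^2$. It has order at most $1/2$ and is nonnegative for all real $\lambda^2$. Its Hadamard product has genus zero, its real zeros have even multiplicity, and its other zeros form conjugate pairs. Keeping one zero from each pair gives an even entire function $h(\lambda)$ of order at most one, with $|h|^2=1-Q$ on both axes.

Thus $h(0)=0$, $|h|\le1$ on the real axis, and $|h(i\eta)|=O\big((1+|\eta|)e^{\sigma_1|\eta|}\big)$. For any $\sigma'>\sigma_1$, the Phragmén–Lindelöf principle shows that $he^{i\sigma'\lambda}$ is bounded in both upper quadrants. It is therefore bounded by one in the upper half-plane. Since $h$ is even, $h\in\mathcal B_{\sigma_1}$, and Theorem 1(b) gives

$$
\epsilon_c(2\sigma_1)\le e^{-2\sigma E}.
$$

The errors are nonincreasing in $A$ and $\sigma_1/\sigma\to1$, so both limits follow. ∎

The factor of two is obtained by giving up the final phase. If that phase is prescribed, the natural error is $\|c-e^{i\phi}|3\rangle\|^2=2-2\,\mathrm{Re}(e^{-i\phi}c_3)$. This extends to an entire function of type at most $A/2$, so Eq. (22) limits its rate to $E/2$ even with phase modulation.

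### D. Amplitudes known only from below

An adiabatic method is expected to work for every sufficiently strong field. For this requirement the optimum over real pulses can be found exactly, and it is monotone.

**Theorem 4.** *For every $\Gamma\ge0$, a real pulse of area $A$ satisfies*

$$
\inf_{\lambda\ge1}P_3(\lambda)\le\tanh^4(A/4). \tag{24}
$$

*For $\Gamma=0$ and every $A>0$, a monotone pulse attains equality.*

*Proof.* Suppose the infimum is $z_0^2$, with $z_0>0$. We have $z_0<1$, because $c_3$ is analytic and vanishes at the origin. After a change of sign, $z_0\le z\le1$ for $\lambda\ge1$, where $z=\mp c_3$. Since $z$ is even,

$$
g(k)=\frac{1+z_0-2z\big(\sqrt{k^2+1}\big)}{1-z_0}
$$

is entire, and it has exponential type at most $A/2$. It is real and bounded by one for real $k$. The Duffin–Schaeffer inequality at $k=i$ gives $(1+z_0)/(1-z_0)\le\cosh(A/2)$. This is $z_0\le\tanh^2(A/4)$.

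For equality, use Eq. (12) with $\tau=A/n$ and $\chi=1/\cos(A/4n)$, and let $n\to\infty$. By Helly's theorem, a subsequence of the monotone mixing angles converges pointwise to a monotone $\theta$. The propagators converge as well, and the limiting pulse has

$$
z(\lambda)=1-\frac{\cos^2\big(\frac A4\sqrt{\lambda^2-1}\big)}{\cosh^2(A/4)} .
$$

For $\lambda\ge1$ this is at least $\tanh^2(A/4)$. ∎

## V. Application to specific robustness requirements

For an uncertainty of $\pm20\%$ and $A=8\pi$, Theorem 2 places the least monotone error between $2.1\times10^{-7}$ and $3.2\times10^{-6}$. Four pairs of coincident pulses meet the upper value.

We next require exact transfer with $1-P_3=O\big((\lambda-1)^{2n}\big)$. Let $A_n$ be the infimum of the areas of monotone pulses with this property. Letting $\delta\to0$ in Eq. (14) gives a lower bound. Lemma 1, with $\tau=2\pi$ and $b=[(1+w)/2]^n/\sqrt2$, gives an upper bound. Together,

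$$
2\pi n-1.005\le A_n\le2\pi n\qquad\text{for every } n\ge1. \tag{25}
$$

For $n=2$ this train has the mixing angles $\pi/8$ and $3\pi/8$, as in Ref. [5].

The constant $1.005$ in Eqs. (14) and (25) cannot be replaced by zero. To see this, split the middle jump of the last train. Use the half-jumps $\gamma_0,\gamma_1,\gamma_1,\gamma_0$ at the times $0$, $A/2-d$, $A/2+d$ and $A$, with $\gamma_0+\gamma_1=\pi/8$. With $t_j=\tan\gamma_j$, Eq. (8) gives

$$
f\propto\cos\frac{\lambda A}4-t_1^2\cos\Big(\frac{\lambda A}4-\lambda d\Big)+\frac{t_1(1-t_0^2)}{t_0}\cos\frac{\lambda d}2 .
$$

For small $d$ this becomes

$$
f\propto\cos\Big[\lambda\Big(\frac A4+\frac{t_1^2\,d}{1-t_1^2}\Big)\Big]+\frac{\tan2\gamma_1}{\tan2\gamma_0}+O(d^2).
$$

The conditions $f(1)=f'(1)=0$ hold at $d=0$, $\gamma_0=\pi/16$, $A=4\pi$, and their Jacobian in $(\gamma_0,A)$ is nonsingular there. The implicit function theorem gives monotone solutions with $A=4\pi-4t_1^2d/(1-t_1^2)+O(d^2)$. Hence $A_2<4\pi$.

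Phase modulation already helps at this order. Let $x_0=5-2\sqrt6$ and $\tau=2\arccos x_0$, and put

$$
Y=\frac{\cos(\lambda\tau/2)-x_0}{1-x_0},\qquad h=(1-Y^2)(1+i\sqrt2\,Y).
$$

For real $\lambda$ we have $-\sqrt{3/2}\le Y\le1$, so

$$
1-|h|^2=Y^4(3-2Y^2)\ge0 .
$$

Also $h=0$ at $\lambda=0$, and $Y=0$ at $\lambda=1$. By Theorem 1(a), six segments give exact transfer with a quartic error, at the area $6\arccos(5-2\sqrt6)$. Table I compares the three classes. We do not claim that this sequence is the shortest phase-modulated one.

**Table I.** Areas for lossless exact transfer with $1-P_3=O\big((\lambda-1)^4\big)$.

| Pulses | Area | Status |
|---|---|---|
| Monotone | $3.68\pi<A_2<4\pi$ | proved above |
| Real | $3.460\pi$ | numerical optimum of Ref. [9] |
| Phase-modulated | $2.807\pi$ | attained by the sequence above |

Finally, we evaluate the rates for narrow windows. Put $\mu=\cosh s$ and let $\delta\to0$. Both integrals in Eq. (19) diverge like $\frac12\sinh s\,\ln(1/\delta)$, and their difference tends to

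$$
\mathrm{p.v.}\int_0^\mu\frac{\xi\sqrt{\mu^2-\xi^2}}{1-\xi^2}\,d\xi=\cosh s-s\sinh s .
$$

This expression changes sign once, at $s\tanh s=1$, that is, at $s\approx1.1997$. Thus $E\sim0.7544\ln(1/\delta)$. Taking first the error and then $\delta$ to zero, the areas needed by monotone, real and phase-modulated pulses are in the ratio $1:0.844:0.422$.

## VI. Conclusion

We found the optimal error exponents for population transfer in a lossless resonant $\Lambda$ system with a common amplitude error. The counterintuitive order is exactly optimal among real pulses when the amplitude is bounded only from below. On every finite window it has a strictly smaller exponent than general real pulses. Unrestricted phase modulation doubles the real exponent when the final phase is left free.

Dissipation was not optimized, and our constructions do not limit the population of state $|2\rangle$. By Duhamel's formula, a decay rate $\Gamma$ changes $P_3$ by at most $\Gamma T$, so the results describe the regime in which $\Gamma T$ is below the target error. The joint optimization of robustness and of the loss cost of Ref. [11] remains open. So do the exact values of $A_n$ for $n\ge2$ and the half-line problem for phase-modulated pulses.

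## Appendix: Construction of the function $F$

Here $C$ denotes constants that depend only on $\delta$, and $\sigma\ge1$. Let $M(t)=\pi^{-1}\int_{S\cap[0,t]}\rho\,d\xi$. This function is continuous and nondecreasing, vanishes for $t\le\alpha$, and is at most $Ct$. We have

$$
V(\lambda)=\int_\alpha^\infty\varphi(t)\,dM(t),\qquad \varphi(t)=\ln\Big|1-\frac{\lambda^2}{t^2}\Big| .
$$

Indeed, both sides have the distributional Laplacian $2\rho\,d\xi$ on $S$. The right side minus the left is thus harmonic. It is also even, at most $C(1+|\lambda|)$, and zero at the origin, so it vanishes.

We discretize this potential in the standard way [25]. Let $t_k$ be the first point where $\sigma M=k$, and put $F_0=\prod_{k\ge1}(1-\lambda^2/t_k^2)$. For $\eta\ne0$, integration by parts gives

$$
\ln|F_0|-\sigma V=\int_\alpha^\infty\big(\sigma M-\lfloor\sigma M\rfloor\big)\,d\varphi .
$$

Since $e^{2\varphi}$ is a convex quadratic in $t^{-2}$, the function $\varphi$ first decreases and then increases to zero, where either stage may be absent. The integral is therefore at most $-\inf\varphi$. One of the factors $|1\pm\lambda/t|$ is at least $1$, and the other is at least $|\eta|/|\lambda|$. Hence $|F_0|\le(|\lambda|/|\eta|)\,e^{\sigma V}$.

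To reach the real axis, note that $|F_0|$ increases with $|\eta|$, because its zeros are real. Also $|\nabla V|\le C|\eta|^{-1/2}$ for $0<|\eta|\le1$, by Eq. (21). Using the last bound at height $\sigma^{-2}$ whenever $|\eta|<\sigma^{-2}$, we obtain for all $\lambda$

$$
|F_0(\lambda)|\le C\sigma^2(1+|\lambda|)\,e^{\sigma V(\lambda)} . \tag{A1}
$$

Now let $m=\lceil\sqrt\sigma\rceil$ and

$$
F=F_0\,\mathrm{sinc}^m\lambda=\prod_k\Big(1-\frac{\lambda^2}{\xi_k^2}\Big),\qquad \kappa=2\sum_k\xi_k^{-2}.
$$

All $\xi_k$ exceed $\alpha$, and $\kappa\le C\sigma$. By Eq. (A1), $F$ has exponential type at most $\sigma+m=\sigma_1$.

For real $|\xi|\ge\alpha$ we have $|\mathrm{sinc}\,\xi|\le\min(\mathrm{sinc}\,\alpha,1/|\xi|)$. Therefore, for large $\sigma$,

$$
Q(\xi)\le C\sigma^5(\mathrm{sinc}\,\alpha)^{2m-4}\,e^{2\sigma V(\xi)}\le e^{2\sigma V(\xi)} .
$$

This proves Eq. (23) on that part of the real axis, which includes $I$.

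On the rest of the two axes, $\lambda^2$ is real and smaller than $\alpha^2$. If $1+\kappa\lambda^2\le0$, then $Q\le0$. Otherwise the inequality $\ln(1+x)\le x$ gives

$$
\ln Q\le-2\lambda^2\sum_k\xi_k^{-2}+\kappa\lambda^2=0 .
$$

This completes the proof of Eq. (23). Finally, $F^2\le Q\le1$ on the real axis, so $F\in\mathcal B_{\sigma_1}$.
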